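\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{A $0.68$-Approximation for Maximum-Cardinality\\
Bipartite Matching with Pair-Dependent Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a set $U$ of jobs and a set $V$ of machines, where every job has a
tolerance on every machine. A \emph{PD-matching} assigns jobs to machines so
that no machine receives more jobs than any of these jobs tolerates on it.
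Rosner and Tamir showed that maximizing the size of a PD-matching is APX-hard,
and is NP-hard for monotonous instances. They obtained a
$(1-\frac1e)$-approximation, valid also with weights, and asked whether this
ratio can be improved.

We give a deterministic polynomial-time $0.68$-approximation for all unweighted
instances. For weighted instances we prove that $1-\frac1e\approx0.632$ is the
best possible constant, unless P${}={}$NP. For unweighted monotonous instances
we give a $(1-\eps)$-approximation in time $2^{\mathrm{poly}(1/\eps)}$ times a
fixed polynomial.
\end{abstract}

\section{Introduction}

Bipartite matching is the basic tool for assigning jobs to machines. If every
machine has a fixed capacity, then a largest assignment is a maximum
$b$-matching, which can be found efficiently. In a time-sharing system, however,
the capacity of a machine is determined by the jobs placed on it. For example, a
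server may host a hundred batch jobs, but only five jobs in total once one of
them is interactive.

Rosner and Tamir~\cite{RT25} model such systems by \emph{bipartite matching with
pair-dependent bounds} (PD-matching). The best ratio known to us for this
problem is $1-\frac1e$, which they derive from a general algorithm for separable
assignment~\cite{FGMS11}. They pose two alternatives: find a better algorithm,
or extend the hardness of separable assignment to PD-matching.

We show that the first alternative holds for the size of the matching, and the
second for its weight. Our algorithm exploits the fact that a job that tolerates
a heavy load also tolerates a lighter one. Hence a machine that has two feasible
sets of jobs can adopt the smaller of the two loads and divide its capacity
between the sets.

\section{Problem Statement and Preliminaries}

An instance consists of a set $U$ of $n$ jobs, a set $V$ of $m$ machines, and an
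integer \emph{tolerance} $b(j,i)\ge0$ for all $j\in U$ and $i\in V$. For
$M\subseteq U\times V$, let $d_i(M)$ be the degree of machine $i$. The set $M$
is a \emph{PD-matching} if every job has degree at most one, and
$d_i(M)\le b(j,i)$ whenever $(j,i)\in M$. We write $\OPT$ for the maximum size
of a PD-matching. In the \emph{weighted} problem, edges have non-negative
weights and the objective is the total weight of $M$. Instances are unweighted
unless stated otherwise.

An instance is \emph{job-monotonous} if the jobs can be ordered so that $b(j,i)$
is non-decreasing in $j$ for every $i$. The class $\I_{mono}$ of
\emph{monotonous} instances~\cite{RT25} requires, in addition, a similar order
of the machines. In the class $\I^{Udep}$, each job $j$ has a single tolerance
$b_j$ on a set $V_j$ of machines, and tolerance $0$ elsewhere.

A \emph{configuration} of machine $i$ is a set $W\subseteq U$, possibly empty,
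such that $|W|\le b(j,i)$ for all $j\in W$. The configuration LP is
\[
\max\Big\{\sum_{i,W}|W|\,x_{i,W}\ :\ \sum_W x_{i,W}=1\ \ \forall i,\quad
\sum_i\sum_{W\ni j}x_{i,W}\le1\ \ \forall j,\quad x\ge0\Big\}.
\]
Its value, denoted $\LP$, is at least $\OPT$.

An optimal solution of polynomial support can be computed in polynomial time. To
see this, use variables $x_{ik}\ge0$ for $0\le k\le n$, and $y_{ijk}\ge0$ for
$b(j,i)\ge k$. Maximize $\sum y_{ijk}$ subject to $\sum_kx_{ik}=1$,
$y_{ijk}\le x_{ik}$, $\sum_jy_{ijk}\le kx_{ik}$ and $\sum_{i,k}y_{ijk}\le1$.
When $x_{ik}>0$, the vector $(y_{ijk}/x_{ik})_j$ lies in the integral polytope
$\{z\in[0,1]^U:\sum_jz_j\le k\}$, and so it decomposes into configurations.

\subsection{Our Results}

In Section~\ref{sec:alg} we prove our main result: a PD-matching of size at
least $0.68\cdot\LP$ can be computed deterministically in polynomial time
(Theorem~\ref{thm:main}). No assumption on the tolerances is needed. This
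improves the ratio $1-\frac1e$ of~\cite{RT25,FGMS11}, as well as the greedy
ratio $\frac12$ of~\cite[Theorem~3]{RT25}. We do not claim that $0.68$ is
optimal.

In Section~\ref{sec:hard} we prove that the weighted problem is NP-hard to
approximate within any constant larger than $1-\frac1e$
(Theorem~\ref{thm:hard}). This holds already in $\I^{Udep}$, when every edge of
job $j$ has weight $1/b_j$. Thus, unless P${}={}$NP, the threshold of the
weighted problem is exactly $1-\frac1e$, and our main result cannot be extended
to weights.

In Section~\ref{sec:mono} we give an efficient polynomial-time approximation
scheme for job-monotonous instances, and in particular for $\I_{mono}$
(Theorem~\ref{thm:mono}). The class $\I_{mono}$ is
NP-hard~\cite[Theorem~5]{RT25} and $\OPT\le n$, so it has no fully polynomial
scheme unless P${}={}$NP.

Section~\ref{sec:conc} lists some open problems.

\subsection{Related Work}

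The closest work is that of Rosner and Tamir~\cite{RT25}. Besides the results
mentioned above, they prove APX-hardness for tolerances in $\{0,1,2\}$ and solve
several restricted classes exactly, including instances with a constant number
of job types. An equivalent model appears in the work of Darmann et
al.~\cite{DEKLSW}, as group activity selection with decreasing approval
preferences. They prove NP-hardness and give exact algorithms for special cases.

Fleischer, Goemans, Mirrokni and Sviridenko~\cite{FGMS11} obtain the ratio
$1-\frac1e$ by letting every machine sample one configuration from the LP
solution. Feige and Vondr\'ak~\cite{FV06} exceed this ratio by a small constant
for the generalized assignment problem, in which every machine has a knapsack
constraint. The constraint of a machine in PD-matching need not be of this form.
The broad idea of beating $1-\frac1e$ with two samples instead of one is present
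in~\cite{FV06} and in online stochastic matching~\cite{FMMM09}.

Our hardness proof starts from Feige's theorem on maximum coverage~\cite{Fei98}.
It uses the cyclic shifts of Kapralov, Post and Vondr\'ak~\cite{KPV13}, who
reprove with them the $1-\frac1e$ hardness of submodular welfare due to Khot et
al.~\cite{KLMM08}. What we add is an encoding of the players by scales of
tolerance. The approximation scheme uses linear grouping~\cite{FL81} and the
sparsity of vertex solutions, as in~\cite{LST90}.

\section{A $0.68$-Approximation for General Instances}
\label{sec:alg}

Instead of choosing a configuration, each machine makes a half-integral offer.

\begin{definition}
An \emph{offer} of machine $i$ is a vector $z\in\{0,\frac12,1\}^U$ together with
an integer \emph{level} $k$, such that $\sum_jz_j\le k$, and $b(j,i)\ge k$
whenever $z_j>0$.
\end{definition}

\begin{observation}
\label{ob:offers}
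Given an offer $z^i$ for every machine $i$, a PD-matching of size at least
$\sum_j\min\{1,\sum_iz^i_j\}$ can be computed in polynomial time.
\end{observation}
\begin{proof}
Let $k_i$ be the level of machine $i$. Give $i$ capacity $k_i$, and connect it
to the jobs with $b(j,i)\ge k_i$. Give every job capacity $1$. Every
$b$-matching in this graph is a PD-matching. Scaling down the offers to each job
that receives more than $1$ gives a fractional $b$-matching of the stated value,
and the bipartite $b$-matching polytope is integral.
\end{proof}

The machines draw their offers independently. We first analyze the offers
received by one job, and then construct the distribution of one machine.

\subsection{Analysis of a Single Job}

Let $A=\frac32e^{-1/3}=1.07479\ldots$. For $X\ge0$, and for $p,q\ge0$ with
$p+q<1$, define
\[
H(X)=\begin{cases}e^{X/3}&X\le1,\\ (1+X/2)/A&X\ge1,\end{cases}
\qquad\quad
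h(p,q)=(1-p-q)\,H\Big(\frac{p}{1-p-q}\Big).
\]
Extend $h$ continuously to $p+q=1$, where it equals $p/(2A)$.

\begin{claim}
\label{cl:product}
Let $Z_1,\dots,Z_m\in\{0,\frac12,1\}$ be independent, with
$p_i=\Pr[Z_i=\frac12]$ and $q_i=\Pr[Z_i=1]$. Then
\[
\E\Big(1-\sum_iZ_i\Big)^+\le
\min\Big\{\prod_i(1-\E Z_i),\ A\prod_ih(p_i,q_i)\Big\}.
\]
\end{claim}
\begin{proof}
The first bound follows from $(1-\sum_iZ_i)^+\le\prod_i(1-Z_i)$. For the second,
assume by continuity that $p_i+q_i<1$, and let $X_i=p_i/(1-p_i-q_i)$. The
quantity $(1-\sum_iZ_i)^+$ equals $1$ if all $Z_i$ vanish, $\frac12$ if one of
them is $\frac12$ and the others vanish, and $0$ otherwise. Its expectation is
therefore $(1+\frac12\sum_iX_i)\prod_i(1-p_i-q_i)$. It remains to show that
\[
1+\tfrac12\sum_iX_i\le A\prod_iH(X_i).
\]
If every $X_i\le1$, apply $Ae^{X/3}=\frac32e^{(X-1)/3}\ge1+X/2$ to
$X=\sum_iX_i$. Otherwise, say $X_1>1$. Since $A<\frac98$, we have
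$H(X)\ge1+X/3$ for all $X$. Hence the right-hand side is at least
$(1+\frac12X_1)(1+\frac13\sum_{i>1}X_i)$. This suffices, because
$1+\frac12X_1\ge\frac32$.
\end{proof}

For small $p$ and $q$ we have $-\ln h(p,q)\approx q+\frac23p$. So a half is
worth $\frac23$ of a full offer, at half the capacity. This advantage is lost
when two halves of the same machine fall on the same job. The next claim shows
that the higher-order terms of $h$ pay for such overlaps, provided that their
probability, $o$, is at most quadratic.

\begin{claim}
\label{cl:overlap}
Let $p,q\ge0$ with $p+q\le1$, and let $\mu=q+p/2$. Suppose that
\[
T=q+\tfrac23p+\tfrac13o\qquad\text{and}\qquad
0\le o\le\min\{q,\tfrac98T^2\}.
\]
Then $\mu\ge\frac34T$ and $h(p,q)\le e^{-T}$.
\end{claim}
\begin{proof}
Since $o\le q$, we have $T\le\frac43\mu$. If $\mu=1$ then $h(p,q)=0$, so assume
$\mu<1$. Substituting $\eta=p/(2(1-\mu))$ gives $h(p,q)=(1-\mu)e^{-B(\eta)}$,
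where
\[
B(\eta)=-\ln(1-\eta)-\frac{2\eta}{3(1-\eta)}\ \text{ for }\eta\le\tfrac13,
\qquad B(\eta)=\ln A\ \text{ for }\eta\ge\tfrac13.
\]
On $[0,\frac13]$, the derivative $B'(\eta)=\frac{1-3\eta}{3(1-\eta)^2}$
decreases to $0$. Thus $B$ is non-negative, non-decreasing and concave. If
$\mu\ge\frac12$, then $h(p,q)\le1-\mu\le4^{-\mu}\le e^{-4\mu/3}\le e^{-T}$.

Now fix $\mu<\frac12$, and consider $F(p)=-\ln h(p,\mu-p/2)$ on $[0,2\mu]$. This
function is non-decreasing and concave, and we must show that $F(p)\ge T$. Let
$p_1=2\mu-4\mu^2$ and $y=1-2\mu+2\mu^2$. At $p=p_1$ we have $1-p-q=y>p_1$, so
\[
F(p_1)-\tfrac43\mu=-\ln y-\frac{p_1}{3y}-\tfrac43\mu.
\]
As a function of $\mu$, the right-hand side vanishes at $0$ and has derivative
$8\mu^3(1-2\mu)/(3y^2)\ge0$. Hence $F(p_1)\ge\frac43\mu\ge T$, which settles the
case $p\ge p_1$.

Finally, let $p<p_1$. The function $G(t)=t-\frac38t^2$ is increasing and concave
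on $[0,\frac23]$, an interval that contains $T$ and $\frac43\mu$. From
$T=\mu+p/6+o/3$ and $o\le\frac98T^2$ we get
\[
G(T)\le\mu+p/6\le\mu+p_1/6=G(\tfrac43\mu).
\]
So it suffices to show that the concave function $F(p)-G^{-1}(\mu+p/6)$ is
non-negative at both ends of $[0,p_1]$. At $p_1$ this was shown above. At $0$,
let $t=G^{-1}(\mu)\le\frac23$. Then
$1-e^{-t}\le t-\frac12t^2+\frac16t^3\le G(t)=\mu$, and therefore
$t\le-\ln(1-\mu)=F(0)$.
\end{proof}

We merge the two bounds of Claim~\ref{cl:product} into one convex function. Let
$c=\frac32(1-\frac{3}{2e})=0.67227\ldots$, and define
\[
\varphi(t)=1-ct\ \text{ for }0\le t\le\tfrac23,\qquad
\varphi(t)=Ae^{-t}\ \text{ for }t\ge\tfrac23.
\]
Both expressions equal $\frac{3}{2e}$ at $t=\frac23$, and $\varphi$ is convex
because $c>\frac{3}{2e}$. Moreover,
\begin{equation}
\label{eq:phi}
\min\{e^{-3t/4},Ae^{-t}\}\le\varphi(t)\qquad\text{for all }t\ge0.
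\end{equation}
Indeed, at $t_0=0.288$ both exponential terms are below $0.806$, while
$\varphi(t_0)>0.806$. By convexity, $e^{-3t/4}\le1-ct$ on $[0,t_0]$, and
$Ae^{-t}\le1-ct$ on $[t_0,\frac23]$.

\subsection{The Random Offer of a Single Machine}
\label{sec:machine}

Fix a machine $i$, and write $x_W=x_{i,W}$. If $x_\emptyset=1$, the machine
makes the zero offer and we set $\tau_\emptyset=0$. Assume otherwise.

For a parameter $\lambda>0$, give each configuration the \emph{rate}
\[
\tau_W=\ln\max\{1,|W|/\lambda\},
\]
and let $L=\sum_Wx_W\tau_W$. Partition $[0,L]$ into intervals of lengths
$x_W\tau_W$, one for each configuration with $x_W\tau_W>0$, in non-decreasing
order of $|W|$. For $v\in[0,L]$, let $W_v$ be the configuration whose interval
contains $v$, and let $\tau(v)>0$ be its rate. Define
\[
P=\{(u,v):0\le u<v\le L,\ v-u\le\tfrac13\},\qquad
\rho(u,v)=\frac{|W_u|}{|W_v|}=e^{\tau(u)-\tau(v)}.
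\]
Note that $\rho\le1$ on $P$. The machine uses two kinds of offers.

\begin{itemize}
\item \emph{Pair offers.} Each $(u,v)\in P$ is selected with density $\frac94$.
Fix a cyclic order of $W_v$, and let $R$ be a run of $|W_u|$ consecutive jobs in
it, with a uniformly random start. Each job of $W_v$ belongs to $R$ with
probability $\rho(u,v)$. The offer is
$\frac12\mathbf 1_{W_u}+\frac12\mathbf 1_R$, at level $|W_u|$. It is valid,
since the jobs of $R$ have tolerance at least $|W_v|\ge|W_u|$.

\item \emph{Single offers.} Each $v\in[0,L]$ is selected with density
\begin{equation}
\label{eq:single}
s(v)=1-\frac32\Big(\int_{v':(v,v')\in P}dv'+
\int_{u:(u,v)\in P}\rho(u,v)\,du\Big).
\end{equation}
Both integrals are at most $\frac13$, so $s(v)\ge0$. The offer is
$\mathbf 1_{W_v}$, at level $|W_v|$.
\end{itemize}

The total mass of these offers is
\begin{equation}
\label{eq:mass}
\pi(\lambda)=L-\frac32\iint_P(1+\rho)+\frac94\iint_P1
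=L-\frac34\iint_P(2\rho-1).
\end{equation}
The area of $P$ is at most $L/3$, so $\frac34L\le\pi(\lambda)\le\frac54L$. The
function $\pi$ is continuous, vanishes at $\lambda=n$, and tends to infinity as
$\lambda\to0$. We choose $\lambda$ such that
\begin{equation}
\label{eq:lambda}
1-10^{-4}\le\pi(\lambda)\le1,
\end{equation}
and give the remaining probability to the zero offer. Let $Z$ be the resulting
random offer.

\begin{claim}
\label{cl:rate}
For a job $j$, let $T=\sum_{W\ni j}x_W\tau_W$, $p=\Pr[Z_j=\frac12]$ and
$q=\Pr[Z_j=1]$. Then $\E Z_j\ge\frac34T$ and $h(p,q)\le e^{-T}$.
\end{claim}
\begin{proof}
The set $J=\{v:j\in W_v\}$ has measure $T$. Let $a_0$ be the probability of a
single offer that contains $j$. Let $a_1$, $a_2$ and $o$ be the probabilities of
a pair offer with $j\in W_u$, with $j\in R$, and with both, respectively. Then
$q=a_0+o$ and $p=a_1+a_2-2o$. Integrating~\eqref{eq:single} over $J$ gives
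\[
T=a_0+\tfrac23(a_1+a_2)=q+\tfrac23p+\tfrac13o.
\]
Clearly $o\le q$. An overlap requires $u,v\in J$ and $u<v$, so
$o\le\frac94\cdot\frac12T^2$. Now apply Claim~\ref{cl:overlap}.
\end{proof}

It remains to show that the rates are large on average. There are two sources of
gain. If the configurations have similar sizes, then $\rho$ is close to $1$,
and~\eqref{eq:mass} makes $L$ substantially larger than $1$. If their sizes
differ, then the high rates go to the configurations that contain most of the
jobs. The second gain is measured by the function $D$ below. Set
\[
\theta=1.212,\qquad \beta=Ae^{-\theta}<0.3199,\qquad
D(t)=\theta-t-\frac{e^t(\varphi(t)-\beta)}{A}.
\]

\begin{claim}
\label{cl:D}
We have $D(t)\ge0$ for all $t\ge0$. For all $t>0$ and real $\omega$,
\[
\omega(t-\theta)-\frac{D(t)}{t}\le
\begin{cases}\omega^2/1.24&\omega\ge0,\\ \omega^2/2+0.002&\omega<0.\end{cases}
\]
\end{claim}
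\begin{proof}
Let $\ell=t-\theta$. Then $D(t)=e^\ell-\ell-e^t\varphi(t)/A$, which equals
$e^\ell-1-\ell\ge0$ for $t\ge\frac23$.

If $\ell\ge0$, then
\[
D(t)\ge\ell^2\Big(\frac12+\frac\ell6+\frac{\ell^2}{24}\Big)\ge0.31\,t\,\ell^2.
\]
The last step holds because $\ell^2-3.44\,\ell+2.98272$ has no real root.

If $\ell\le0$, let $r=-\ell$. From $e^{-r}\ge1-r+\frac12r^2-\frac16r^3$ we get
\begin{equation}
\label{eq:low}
e^{-r}-1+r-\frac{t\,r^2}{2}\ge\frac{r^2}{2}\Big(\frac{2r}{3}-0.212\Big).
\end{equation}
The right-hand side is always at least $-0.212^3/6>-0.0016$, and is negative
only if $r<0.318$, that is, $t>0.894$. Hence $D(t)\ge t(\ell^2/2-0.002)$ for
$\frac23\le t\le\theta$.

For $t\le\frac23$ we have $r>0.545$, so the right-hand side of~\eqref{eq:low}
exceeds $0.022$. In this range
$e^t\varphi(t)=e^t(1-ct)\le c\,e^{1/c-1}<1.02A$. Hence
$D(t)\ge t\ell^2/2\ge0$.

If $\omega\ell\le0$, the claimed inequality follows from $D\ge0$. Otherwise it
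follows from $\omega\ell-0.31\ell^2\le\omega^2/1.24$ when $\omega>0$, and from
$\omega\ell-\ell^2/2\le\omega^2/2$ when $\omega<0$.
\end{proof}

\begin{claim}
\label{cl:loss}
If $\lambda$ satisfies~\eqref{eq:lambda}, then
$\sum_Wx_W|W|\,\varphi(\tau_W)\le\beta\sum_Wx_W|W|$.
\end{claim}
\begin{proof}
We have $L\ge\frac45\pi(\lambda)>\frac23$, so the area of $P$ is
$\frac L3-\frac1{18}$. Define
\[
\omega(v)=2\min\{v,\tfrac13\}-2\min\{L-v,\tfrac13\}.
\]
This function rises linearly from $-\frac23$ to $0$ on $[0,\frac13]$, vanishes
on $[\frac13,L-\frac13]$, and rises linearly from $0$ to $\frac23$ on
$[L-\frac13,L]$. Its integral is $0$, and the integral of $\omega^2$ over each
end interval is $\frac4{81}$.

Counting how often each point occurs as the upper and as the lower member of a
pair gives
\[
2\iint_P(\tau(v)-\tau(u))\,du\,dv=\int_0^L\omega(v)\tau(v)\,dv
=\int_0^L\omega(v)(\tau(v)-\theta)\,dv=:\Omega.
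\]
Substituting $\rho(u,v)\ge1-(\tau(v)-\tau(u))$ in~\eqref{eq:mass} yields
$\pi(\lambda)\le\frac34L+\frac1{24}+\frac34\Omega$. By~\eqref{eq:lambda},
\begin{equation}
\label{eq:L}
L\ge1.2776-\Omega.
\end{equation}

If $\tau_W>0$, then $|W|=\lambda e^{\tau_W}$. If $\tau_W=0$, then
$|W|\le\lambda$ and $\varphi(\tau_W)-\beta>0$. Therefore
\begin{align*}
\frac1{\lambda A}\sum_Wx_W|W|(\varphi(\tau_W)-\beta)
&\le\sum_Wx_W\big(\theta-\tau_W-D(\tau_W)\big)\\
&\le\theta-L-\int_0^L\frac{D(\tau(v))}{\tau(v)}\,dv\\
&\le-0.0656+\int_0^L\Big(\omega(v)(\tau(v)-\theta)
   -\frac{D(\tau(v))}{\tau(v)}\Big)dv\\
&\le-0.0656+\frac4{81}\Big(\frac1{1.24}+\frac12\Big)+\frac{0.002}{3}.
\end{align*}
The second line uses $D(0)\ge0$, the third uses~\eqref{eq:L}, and the fourth
uses Claim~\ref{cl:D}. The last two terms sum to less than $0.0652$, so the
whole expression is negative.
\end{proof}

\subsection{The Algorithm}

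\begin{algorithm}[ht]
\caption{Rounding the configuration LP by half-integral offers}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute an optimal solution $x$ of the configuration LP.
\STATE For every machine $i$, construct the distribution of
Section~\ref{sec:machine}.
\STATE Draw offers $Z^1,\dots,Z^m$ independently from these distributions.
\STATE Return the PD-matching of Observation~\ref{ob:offers}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every instance, a PD-matching of size at least
$0.68\cdot\LP\ge0.68\cdot\OPT$ can be computed deterministically in polynomial
time.
\end{theorem}
\begin{proof}
We first analyze Algorithm~\ref{alg:main}. Let $\tau_{i,W}$ be the rates of
machine $i$. For a job $j$, let
\[
Y_j=\sum_i\sum_{W\ni j}x_{i,W}\le1,\qquad
\Lambda_j=\sum_i\sum_{W\ni j}x_{i,W}\,\tau_{i,W}.
\]
By Claims~\ref{cl:product} and~\ref{cl:rate}, and by~\eqref{eq:phi},
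\[
\E\Big(1-\sum_iZ^i_j\Big)^+\le\min\{e^{-3\Lambda_j/4},Ae^{-\Lambda_j}\}
\le\varphi(\Lambda_j).
\]
Since $\varphi$ is convex and $\varphi(0)=1$, Jensen's inequality gives
\[
\varphi(\Lambda_j)\le1-Y_j+\sum_i\sum_{W\ni j}x_{i,W}\,\varphi(\tau_{i,W}).
\]
Summing over the jobs, and applying Claim~\ref{cl:loss} to each machine, we get
\begin{equation}
\label{eq:total}
\E\sum_j\min\Big\{1,\sum_iZ^i_j\Big\}
\ge\sum_{i,W}x_{i,W}|W|\big(1-\varphi(\tau_{i,W})\big)
\ge(1-\beta)\LP\ge0.6801\cdot\LP.
\end{equation}

We turn to the running time. Assume $\LP\ge1$, as otherwise all tolerances are
$0$. For a machine with $\bar x=1-x_\emptyset>0$, we have $\pi=0$ at
$\ln\lambda=\ln n$, and $\pi\ge\frac32$ at $\ln\lambda=-2/\bar x$. The endpoints
of the intervals in $[0,L]$ are $1$-Lipschitz functions of $\ln\lambda$, so
$\pi$ is Lipschitz in $\ln\lambda$ with a polynomial constant. Since $\bar x$
has polynomial bit length, a polynomial number of bisection steps finds a value
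that satisfies~\eqref{eq:lambda}.

Each machine has polynomially many possible offers. Their probabilities are
determined by the interval lengths and by the areas in which $P$ meets products
of two intervals. We can therefore compute, in polynomial time, a rational
distribution on these offers within total variation distance $10^{-4}/(nm)$ of
the exact one. This changes the expectation in~\eqref{eq:total} by at most
$10^{-4}\le10^{-4}\cdot\LP$.

Finally, this expectation can be evaluated for any independent offers, by
computing for every job the probabilities that it receives a total of $0$ and of
$\frac12$. So the method of conditional expectations fixes the offers one
machine at a time, without decreasing the expectation.
Observation~\ref{ob:offers} completes the proof.
\end{proof}

\section{Hardness Proof for Weighted Instances}
\label{sec:hard}

Claim~\ref{cl:loss} favors the jobs of large configurations at the expense of
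those in small ones. With weights, all configurations may have the same value,
and we show that no gain over $1-\frac1e$ is then possible.

\begin{theorem}
\label{thm:hard}
It is NP-hard to approximate maximum-weight PD-matching within any constant
larger than $1-\frac1e$. This holds even for instances in $\I^{Udep}$ in which
every edge of job $j$ has weight $1/b_j$.
\end{theorem}
\begin{proof}
We use Feige's theorem~\cite{Fei98} in the form stated
in~\cite[Section~2]{KPV13}. For every $\eps>0$ there are constants $g$ and $s$
for which the following holds. Given $k$ groups, each of $g$ subsets of size $s$
of a universe $X$, it is NP-hard to distinguish between two cases.
\begin{itemize}
\item \emph{Yes:} there are $k$ disjoint sets, one from each group, that cover
$X$.
\item \emph{No:} any $\ell\le2k$ sets cover at most a
$1-(1-\frac1k)^\ell+\eps$ fraction of $X$.
\end{itemize}
We may assume that $|X|=ks$, as otherwise the instance is not a Yes-instance. We
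may also assume that $k$ exceeds any desired constant, as smaller instances can
be solved by enumeration.

In the No case, the fraction covered by $\ell\le2k$ sets is then at most
$1-e^{-\ell/k}+2\eps$. By concavity, it is at most
\begin{equation}
\label{eq:cover}
1-\frac2e+\frac{\ell}{ek}+2\eps.
\end{equation}
This bound exceeds $1$ for $\ell>2k$, so it holds for every $\ell$.

Denote the sets of group $a$ by $S_{a,r}$, for $r\in\mathbb Z_g$, and let
$Q=\lceil1/\eps\rceil$. We create a machine for each of the $kg$ pairs $(a,r)$.
The jobs form $g$ \emph{layers}, $t=0,\dots,g-1$. In layer $t$, every element
$y\in X$ has $Q^t$ jobs $j$, each with
\[
b_j=sQ^t,\qquad V_j=\{(a,r):y\in S_{a,r+t}\},
\]
and weight $1/b_j$. The jobs of one element in one layer have total weight
$1/s$, so each layer has weight $k$. The construction is polynomial, since $g$
and $Q$ are constants.

In the Yes case, let $S_{1,r_1},\dots,S_{k,r_k}$ be the cover. Machine
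$(a,r_a-t)$ takes the $sQ^t$ jobs of layer $t$ that belong to elements of
$S_{a,r_a}$. Every machine is used exactly once and every job is matched, so the
weight is $kg$.

In the No case, consider any PD-matching. Associate each non-empty machine with
the lowest layer among its jobs, and let $\ell_t$ be the number of machines
associated with layer $t$. Such a machine has at most $sQ^t$ jobs, so its jobs
from higher layers weigh at most $1/Q\le\eps$ in total. The layer-$t$ jobs on
these $\ell_t$ machines belong to elements covered by $\ell_t$ sets.
By~\eqref{eq:cover}, and since $\sum_t\ell_t\le kg$, the weight of the matching
is at most
\[
\eps kg+\sum_{t}k\Big(1-\frac2e+\frac{\ell_t}{ek}+2\eps\Big)
\le\Big(1-\frac1e+3\eps\Big)kg.\qedhere
\]
\end{proof}

\section{An Approximation Scheme for Monotonous Instances}
\label{sec:mono}

When the jobs are ordered by tolerance, a near-optimal matching has a short
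description. We enumerate these descriptions and reconstruct a matching from
each.

\begin{theorem}
\label{thm:mono}
For every job-monotonous instance and every $\eps>0$, a PD-matching of size at
least $(1-\eps)\OPT$ can be computed in time
$2^{\mathrm{poly}(1/\eps)}\cdot\mathrm{poly}(n,m)$.
\end{theorem}
\begin{proof}
It suffices to obtain the ratio $1-6\eps$ when $1/\eps\ge2$ is an integer. By
trying all values, we may assume that $N=\OPT\ge1$ is known. Replacing a matched
job by a more tolerant unmatched job preserves feasibility
(cf.~\cite[Observation~4]{RT25}). So we keep only the $N$ most tolerant jobs,
number them $1,\dots,N$ in order, and let $M^*$ be a PD-matching that matches
all of them.

Let $K=\lceil\eps N\rceil$, and let $\mathcal A$ be the set of multiples of $K$
in $[1,N]$. Then $|\mathcal A|\le1/\eps$. A \emph{plan} gives some of the
machines a \emph{threshold} $a_i\in\mathcal A$, and allows such a machine to
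take up to $b(a_i,i)$ of the jobs $a_i,\dots,N$. By monotonicity, every
assignment that follows a plan is a PD-matching. The largest one is found by a
$b$-matching computation.

We simplify $M^*$ in four steps, each of which loses at most $\eps N$ jobs.
\begin{enumerate}
\item Replace every job $j$ by job $j+K-1$, or drop it if $j+K-1>N$. If a
machine remains non-empty, and its least job in $M^*$ was $j$, give it as
threshold the multiple of $K$ in $[j,j+K-1]$. The new matching follows this
plan.

\item The ranges $(\eps\delta N,\delta N]$, for
$\delta\in\{\eps,\eps^2,\dots,\eps^{1/\eps}\}$, are disjoint. Choose $\delta$
such that the machines with degree in its range hold at most $\eps N$ jobs, and
empty these machines. Call a remaining non-empty machine \emph{large} if its
degree exceeds $\delta N$, and \emph{small} otherwise. There are at most
$1/\delta$ large machines, and small machines have degree at most
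$\eps\delta N$.

\item Round the degree of each large machine down to a number of the form
$\lceil\delta N(1+\eps)^r\rceil$, for an integer $r\ge0$.

\item For every $a\in\mathcal A$, round the number of jobs on small machines
with threshold $a$ down to a multiple $C_a$ of $\lceil\eps^2N\rceil$.
\end{enumerate}
The result $M'$ has size at least $(1-4\eps)N$. Its \emph{profile} consists of
$\delta$, the numbers $C_a$, and the numbers $n_{a,d}$ of large machines with
threshold $a$ and degree $d$. There are $\mathrm{poly}(1/\eps)$ pairs $(a,d)$,
each $n_{a,d}$ is at most $\eps^{-1/\eps}$, and each $C_a$ has at most
$\eps^{-2}+1$ possible values. So we can try all $2^{\mathrm{poly}(1/\eps)}$
profiles.

For a given profile, we solve two separate problems.
\begin{itemize}
\item[$(i)$] Using bipartite matching, select distinct machines, $n_{a,d}$ of
them with $b(a,i)\ge d$ for every pair $(a,d)$.
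\item[$(ii)$] Find a vertex of the polytope
\[
z\ge0,\qquad \sum_{a\in\mathcal A}z_{ia}=1\ \ \forall i\in V,\qquad
\sum_{i\in V}\min\{b(a,i),\eps\delta N\}\,z_{ia}\ge C_a\ \
\forall a\in\mathcal A.
\]
\end{itemize}
Both are feasible for the profile of $M'$. A vertex in $(ii)$ has at most
$m+|\mathcal A|$ positive coordinates, so at most $|\mathcal A|$ machines are
fractional.

We now form a plan. A machine selected in $(i)$ for a pair $(a,d)$ gets
threshold $a$. Any other machine with $z_{ia}=1$ gets threshold $a$. Relative to
$z$, this changes at most $1/\delta+1/\eps\le2/\delta$ machines, each of which
contributed a total of at most $\eps\delta N$ to the covering constraints.

Hence the total capacity of the machines with threshold $a$ falls short of
$C_a+\sum_dd\,n_{a,d}$ by amounts that sum, over all $a$, to at most $2\eps N$.
This target is exactly the number of jobs that $M'$ places on machines with
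threshold $a$, and each of these jobs may use any machine with threshold $a$.
The plan therefore admits a PD-matching of size at least
$|M'|-2\eps N\ge(1-6\eps)N$.
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:conc}

Unless P${}={}$NP, weights make PD-matching strictly harder to approximate. The
weighted threshold is $1-\frac1e$, whereas the ratio $0.68$ is achievable
without weights.

The exact unweighted threshold remains open, as does the integrality gap of the
configuration LP. The gap is at least $0.68$ by Theorem~\ref{thm:main}, and it
is at most $\frac45$. For the upper bound, take three jobs with tolerances
$(2,2,1)$ on one machine and $(1,1,0)$ on another. Here $\OPT=2$. The LP attains
$\frac52$ by splitting the first machine evenly between $\{1,2\}$ and $\{3\}$,
and the second between $\{1\}$ and $\{2\}$. It would also be interesting to know
whether weighted monotonous instances admit an approximation scheme.

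\end{document}
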